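# Convex Stochastic Duality without Slater's Condition in Finite-Horizon Input–Output Models

Claude

*Autonomous unpublished manuscript*

We study finite-horizon concave optimization problems in which nonnegative inputs precede nonnegative outputs, as in the stochastic Gale model. If the optimal value is finite and the revenue of each stage is continuous from below in its resources, then Lagrange multipliers exist, with no Slater condition. They are measurable functions with values in $[0,\infty]$ that give a finite value to every feasible program. Under a mild finiteness assumption, any stage violating the continuity condition can be embedded in an otherwise regular problem having no multipliers. The existence theorem extends to equilibria with monotone demand and integrable incomes, provided that attainable consumption is bounded in measure and can be strictly positive. Production in these equilibria is approximate in general, and exact under closedness and boundedness assumptions.

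*Keywords:* stochastic optimization, convex duality, stochastic Lagrange multipliers, Slater's condition, Gale's economic model, monotone demand

*Mathematics Subject Classification:* 90C15, 90C46, 46N10, 91B50

## 1. Introduction

This paper deals with concave optimization problems in discrete time whose constraints say that, almost surely, no more of a commodity is used than has been supplied. We ask when such constraints can be replaced by prices that are measurable functions, as opposed to finitely additive measures.

The usual construction starts from a Slater condition in $L_\infty$. This gives multipliers in $(L_\infty)^*$, whose singular parts are then removed by the Yosida–Hewitt theorem [15]; see Bewley [4] and Rockafellar and Wets [14]. Evstigneev and Flåm [7] replaced the second step by a regularization and the biting lemma. Their theorem provides integrable multipliers for the stochastic Gale model with finitely many goods and bounded programs. It has four hypotheses: inactivity is possible, processes can be pasted along observable events, the objective is continuous under pasting, and some program has a surplus bounded away from zero.

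The later results known to us also use interiority. Pennanen and Perkkiö [12] treat general convex integral functionals and unbounded strategies, relying on relative interiority in a Fréchet space and a recourse condition. Babaei, Evstigneev and Schenk-Hoppé [3] treat logarithmic objectives and general cones, with a uniformly interior initial state and uniformly interior outputs. In equilibrium theory, Zame [16] dispenses with interior points, but bounds the marginal rates of substitution and the marginal efficiency of production.

We show that, for input–output models with finite value, the four hypotheses of [7] can be replaced by a single condition of continuity from below (Theorem 2.1). This condition follows from the first three, so the Slater condition is removed altogether. Programs may be unbounded, there may be a continuum of goods, and the objective need not be an integral functional. In return, prices must be allowed to be non-integrable, and infinite on goods that cannot be obtained. This is unavoidable (Example 2.5), and Corollary 2.4 says exactly when integrable prices exist. Theorem 2.2 shows that, under a mild finiteness assumption, the continuity condition cannot be weakened for even one stage.

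The main observation is that the order of production in time creates interiority by itself. If each stage of a feasible program is contracted a little more than the preceding one, the resulting surplus dominates a multiple of all the inputs and outputs. Separation is therefore possible in the order ideal generated by the feasible surpluses. Pricing on an ideal is a known device in equilibrium theory, where the ideal is usually generated by the total endowment [1], [2]. Our removal of the singular part adapts the ideas of [4], [7] and [15].

Evstigneev and Flåm [7, Remark 3.1] conjectured that their method extends to equilibrium models. Such models go back to Polterovich [13], and stochastic existence theorems were obtained by Evstigneev and Katyshev [8] and Evstigneev and Taksar [9]. In Theorem 2.6 we carry out a scheme of this kind for consumers with fixed incomes and monotone demand, using convex combinations in place of biting subsequences. Attainable consumption must be bounded in measure and capable of being strictly positive, but no uniform bounds are needed. We do not claim to cover every model of [8] and [9].

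Section 2 contains the model and the statements. The proofs occupy Sections 3–5.

## 2. The problem and the results

Let $(S,\mathcal S,\mu)$ be a finite measure space of commodities, partitioned into measurable sets $S_0,\dots,S_T$, some of which may be empty. Commodities in $S_t$ have *date* $t$. Relations between functions, and between sets, are understood up to null sets. Let $L_0$ be the space of finite measurable functions, $L_0^+$ its nonnegative cone, and $\mathcal P$ the set of measurable functions $p:S\to[0,\infty]$. We put $\langle p,u\rangle=\int pu\,d\mu$, with $0\cdot\infty=0$, and write $\chi_A$ for the indicator of $A$.

For $t=1,\dots,T$ we are given a *stage* $(Z_t,F_t)$. Here $Z_t\subseteq L_0^+\times L_0^+$ is a non-empty convex set of *processes*, and $F_t$ is a real-valued concave functional on $Z_t$. In each process $(x,y)\in Z_t$, the *input* $x$ vanishes at dates $\ge t$ and the *output* $y$ vanishes at dates $<t$. An endowment $y_0\in L_0^+$ is also given.

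A *program* is a sequence $z=\{(x_{t-1},y_t)\}_{t=1}^T$ with $(x_{t-1},y_t)\in Z_t$. Its objective value and its *surplus* are
$$F(z)=\sum_{t=1}^T F_t(x_{t-1},y_t),\qquad s(z)=y_0+\sum_{t=1}^T(y_t-x_{t-1}).$$
It is *feasible* if $s(z)\ge0$. The problem is:

(**P**) Maximize $F(z)$ over all feasible programs.

For $p\in\mathcal P$, let $F^*(p)$ be the infimum of $\langle p,y_0\rangle+\sum_t\gamma_t$ over all real $\gamma_1,\dots,\gamma_T$ satisfying
$$F_t(x,y)+\langle p,y\rangle\le\gamma_t+\langle p,x\rangle\qquad[(x,y)\in Z_t,\ t=1,\dots,T],\tag{1}$$
with $\inf\emptyset=\infty$. The functional $F^*$ is convex.

Suppose that $F^*(p)<\infty$. If the inputs of a program $z$ have finite value at $p$, then so do its outputs, and summation in (1) gives
$$F(z)+\langle p,s(z)\rangle\le F^*(p).\tag{2}$$
This applies to every feasible program. Indeed, feasibility implies $x_{t-1}\le y_0+\dots+y_{t-1}$, so finiteness follows from (1) by induction. In particular, if a feasible program exists, there is a least $\gamma_t$ satisfying (1). It is the supremum of the profits of stage $t$.

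We call $p$ a *multiplier* if $F^*(p)=\sup(\mathbf P)$. For $q\in\mathcal P$ and $u\in L_0^+$, define the *revenue*
$$R_t(q,u)=\sup\{F_t(x,y)+\langle q,y\rangle:\ (x,y)\in Z_t,\ x\le u\},\qquad\sup\emptyset=-\infty.$$
Our condition on a stage is the following.

**(C)** For each $q\in\mathcal P$, we have $R_t(q,u_n)\to R_t(q,u)$ whenever $u_n\uparrow u\in L_0^+$ and $u_1\ge\epsilon x'$ for some number $\epsilon>0$ and some $(x',y')\in Z_t$.

The restriction on $u_1$ is there to admit objectives such as $E\ln x$.

**Theorem 2.1.** *If every stage satisfies* (C) *and* $\sup(\mathbf P)$ *is finite, then there exists a multiplier* $p\in\mathcal P$. *Thus*
$$F(z)+\langle p,s(z)\rangle\le\sup(\mathbf P)\tag{3}$$
*for all programs whose inputs have finite value at* $p$, *and these include all feasible programs.*

**Theorem 2.2.** *Suppose that a stage violates* (C) *and that* $R_t(0,x)<\infty$ *for each of its inputs* $x$. *Then it is the middle stage of a three-stage problem that has a finite value and no multiplier, although its other two stages satisfy* (C).

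To obtain the stochastic Gale model, take a probability space $(\Omega,\mathcal F,P)$ with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. Let $S_t$ be a copy of $(\Omega,\mathcal F_t,P)\times\{1,\dots,d\}$, and let $x_t$ and $y_t$ be carried by $S_t$. Then $x_t$, $y_t$ and $p_t=p|_{S_t}$ are $\mathcal F_t$-measurable random vectors, and feasibility means $y_t\ge x_t$ for $t<T$. Put $e=(1,\dots,1)$ and $|p_t|=\sum_ip_t^i$. Consider two conditions.

**(G.1)** If $v\in Z_t$ and $0<\lambda\le1$, then $\lambda v\in Z_t$.

**(G.2)** If $v,v'\in Z_t$, $\Gamma_n\in\mathcal F_{t-1}$ and $\Gamma_n\uparrow\Omega$, then $v_n=\chi_{\Gamma_n}v+(1-\chi_{\Gamma_n})v'\in Z_t$ and $\limsup F_t(v_n)\ge F_t(v)$.

**Corollary 2.3.** *In the stochastic Gale model, let* (G.1) *and* (G.2) *hold for all* $t$, *and let* $\sup(\mathbf P)$ *be finite. Then* (C) *holds and a multiplier* $p$ *exists. If a program* $z^\circ$ *satisfies* $y_t^\circ-x_t^\circ\ge\delta_te$ *for* $t<T$, *where* $y_0^\circ=y_0$ *and* $\delta_t\ge0$ *is* $\mathcal F_t$-*measurable, then*
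$$\sum_{t<T}E\,\delta_t|p_t|\le\sup(\mathbf P)-F(z^\circ).$$

This contains Theorem 2.1 of [7]. Hypotheses (A.1), (A.2) and (A.4) of that paper imply (G.1) and (G.2). Its Slater condition (A.3) makes $\delta_t$ a positive constant, so $p_0,\dots,p_{T-1}$ are integrable. Then (3) holds for all bounded programs, and it remains to omit the nonnegative term $Ep_Ty_T$.

Condition (C) does not require pasting or a finite number of goods. For instance, let $x$ range over the bounded nonnegative functions carried by dates $<t$, let $Z_t$ be given by $0\le y\le f(x)$, and let $F_t(x,y)=U(x)$. Suppose that the operator $f$ and the functional $U$ are concave, nondecreasing and continuous along increasing sequences. Then (C) follows by considering $\min(x,u_n)$.

Let $V(u)$ denote the value of (**P**) when the endowment is $y_0+u$. The next result is a version of Gale's bounded steepness criterion [11].

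**Corollary 2.4.** *Under the assumptions of Theorem 2.1, let* $1\le\alpha\le\infty$, $1/\alpha+1/\alpha'=1$ *and* $0\le K<\infty$. *A multiplier with* $\|p\|_\alpha\le K$ *exists if and only if* $V(u)\le V(0)+K\|u\|_{\alpha'}$ *for all bounded* $u\ge0$.

**Example 2.5.** Let $T=d=1$, and let $(\Omega,\mathcal F_0,P)$ be $(0,1)$ with Lebesgue measure. Take $Z_1=\{(x,0):x\ge0\text{ bounded}\}$, $F_1=2E\sqrt x$ and a bounded $y_0$. Conditions (G.1) and (G.2) hold, and $F^*(p)=E(p_0y_0+1/p_0)$. Every multiplier therefore has $p_0=y_0^{-1/2}$. This function is not integrable if $y_0(\omega)=\omega^2$, and it is infinite wherever $y_0=0$.

We now add consumers to the general model. Suppose that a measurable part $H$ of $S$ is the product of a finite measure space $(\Xi,\nu)$ and $\{1,\dots,d\}$ with counting measure. In the Gale model, $\Xi$ may be the set of date–state pairs. Vector functions on $\Xi$ are identified with functions on $S$ vanishing outside $H$, and a dot denotes the scalar product in $R^d$.

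*Demand* is a set $\mathcal M$ of pairs $(q,b)$ of measurable maps $\Xi\to R^d_+$, where $b$ is demanded at the prices $q$. It need not come from a utility function. We assume the following.

**(D.1)** Any two pairs in $\mathcal M$ satisfy $(q-q')\cdot(b-b')\le0$ a.e., and $\mathcal M$ is maximal with this property.

**(D.2)** There is an integrable $w>0$ such that $q\cdot b\le w$ for all $(q,b)\in\mathcal M$. Every measurable $q$ with strictly positive coordinates occurs in some pair.

**(D.3)** The restrictions to $H$ of the surpluses of feasible programs are bounded in measure, and one of them is strictly positive a.e.

**Theorem 2.6.** *Let the assumptions of Theorem 2.1 and* (D.1)–(D.3) *hold. Then there exist* $p\in\mathcal P$ *with* $F^*(p)<\infty$, *a consumption* $c$ *with* $(p|_H,c)\in\mathcal M$, *and feasible programs* $z^n$ *such that*
$$\liminf s(z^n)\ge c,\qquad\langle p,|s(z^n)-c|\rangle\to0,\qquad F(z^n)+\langle p,s(z^n)\rangle\to F^*(p).\tag{4}$$
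*Suppose also that the feasible programs are bounded in measure and that the sets* $\{z\text{ feasible}:F(z)\ge r\}$, $r\in R$, *are closed under a.e. convergence. Then all the* $z^n$ *can be taken equal to one program* $\bar z$.

In the latter case $(p,c,\bar z)$ is an equilibrium: each stage maximizes profit, demand is met, and the excess supply has zero value. For $\Xi=\emptyset$, the first assertion reduces to Theorem 2.1.

The proof of Theorem 2.6 uses the following Komlós-type result of Delbaen and Schachermayer [6, Lemma A1.1]. Its role as a substitute for compactness in equilibrium problems is discussed by Žitković [17].

**Lemma 2.7.** *For any sequence* $f_n$ *of finite nonnegative measurable functions on a finite measure space, there exist* $\tilde f_n\in\operatorname{conv}\{f_n,f_{n+1},\dots\}$ *converging a.e. to a* $[0,\infty]$-*valued function.*

By passing to a disjoint union of spaces, one can treat finitely many sequences with the same weights.

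## 3. Proof of the main theorem

*1st step.* We show that for every feasible $z$ there are a feasible $z'$ and a number $\eta>0$ such that
$$s(z')\ge\eta Y\ge\eta X,\qquad\text{where }Y=\sum_{t=0}^Ty_t,\quad X=\sum_{t=0}^{T-1}x_t.\tag{5}$$
Apply (C) with $q=0$ and $u_n=\frac n{n+1}x_{t-1}$. Since $R_t(0,x_{t-1})>-\infty$, some $u_n$ dominates an input of stage $t$. Hence there is $\kappa\in(0,1/2)$ such that each $Z_t$ contains a process $\hat v_t$ with input at most $(1-2\kappa)x_{t-1}$.

Put $\eta_t=\kappa^{T+1-t}$ and define $z'$ by $(x'_{t-1},y'_t)=(1-\eta_t)(x_{t-1},y_t)+\eta_t\hat v_t$. Then
$$x'_{t-1}\le(1-2\eta_{t-1})x_{t-1},\qquad y'_t\ge(1-\eta_t)y_t.$$
On $S_k$, only the $y_t$ with $t\le k$ and the $x_t$ with $t\ge k$ can be nonzero. Since $\eta_t$ increases with $t$ and $X\le Y$, on $S_k$ we have
$$s(z')\ge(1-\eta_k)Y-(1-2\eta_k)X\ge\eta_kY.$$
This proves (5) with $\eta=\eta_0$.

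Define
$$\mathcal E=\{u\in L_0:\ |u|\le Ks(z)\text{ for some }K>0\text{ and some feasible }z\}.$$
The feasible programs form a convex set, so $\mathcal E$ is a linear space. By (5), it contains $y_0$ and all inputs and outputs of feasible programs. Fix a feasible program $z^\circ$. We claim that
$$(x,y)\in Z_t,\ x\in\mathcal E\ \Longrightarrow\ y\in\mathcal E.\tag{6}$$
Let $\tilde z$ be $z^\circ$ with its $t$th process replaced by $(x,y)$. Then $s(\tilde z)\ge y-x-y_t^\circ$. Choose $K$ and a feasible $z$ with $x+y^\circ_t\le Ks(z)$. The program $(\tilde z+Kz)/(1+K)$ has surplus at least $y/(1+K)$, which gives (6).

*2nd step.* For $u\in\mathcal E$, let $V(u)$ be the supremum of $F(z)$ over programs with $s(z)+u\ge0$. This function is concave and nondecreasing, and $V(0)$ is finite. If $|u|\le Ks(z)$, then $V(\pm u/K)\ge F(z)>-\infty$. By concavity, $V$ never equals $+\infty$, and its directional derivative at $0$ is finite and superlinear on $\mathcal E$. The Hahn–Banach theorem gives a linear functional $\pi$ majorizing this derivative, so that
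$$V(u)\le V(0)+\pi(u),\qquad u\in\mathcal E.$$
Since $V$ is nondecreasing, $\pi$ is nonnegative on $\mathcal E^+=\mathcal E\cap L_0^+$.

If all inputs of a program $z$ lie in $\mathcal E$, then $s(z)\in\mathcal E$ by (6), and $F(z)\le V(-s(z))\le V(0)-\pi(s(z))$. The processes of such a program can be chosen independently. Therefore the numbers
$$\gamma_t=\sup\{F_t(x,y)+\pi(y)-\pi(x):\ (x,y)\in Z_t,\ x\in\mathcal E\}$$
are finite and satisfy
$$\pi(y_0)+\sum_t\gamma_t\le\sup(\mathbf P).\tag{7}$$

*3rd step.* We carry out a Yosida–Hewitt decomposition on $\mathcal E$. Let $S^*$ be the essential union of the sets $\{u>0\}$, $u\in\mathcal E^+$. Choose an increasing sequence $g_n\in\mathcal E^+$ with $\{g_n>0\}\uparrow S^*$. Put
$$Q=\{q\in\mathcal P:\ \langle q,u\rangle\le\pi(u)\text{ for all }u\in\mathcal E^+\}.$$
This set contains $0$ and is closed under increasing limits. It also contains $\max(q,q')$ whenever it contains $q$ and $q'$, as one sees by splitting $u$ along $\{q>q'\}$. Hence its essential supremum $p$ belongs to $Q$. Clearly $p<\infty$ on $S^*$ and $p=\infty$ outside $S^*$. The functional $\sigma(u)=\pi(u)-\langle p,u\rangle$ is linear on $\mathcal E$ and nonnegative on $\mathcal E^+$.

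We claim that for each $u\in\mathcal E^+$ and $\delta>0$ there is a set $B$ with
$$\mu(S\setminus B)\le\delta,\qquad\sigma(\chi_Bu)=0.\tag{8}$$
Consider
$$\beta(A)=\inf\{\sigma(\chi_Bu)+\mu(A\setminus B):\ B\in\mathcal S,\ B\subseteq A\}.$$
This set function is finitely additive and $0\le\beta\le\mu$, so it is a measure with a density $f$. Since $\beta(A)\le\sigma(\chi_Au)$, we have $f=0$ on $\{u=0\}$. For the same reason, if $a\in\mathcal E^+$ and $\phi\ge0$ is a simple function with $\phi u\le a$, then $\int\phi f\,d\mu\le\sigma(\phi u)\le\sigma(a)$. Thus $\langle f/u,a\rangle\le\sigma(a)$, where $0/0=0$. This means that $p+f/u\in Q$.

Since $p$ is the greatest element of $Q$ and is finite on $\{u>0\}$, we get $f=0$ and $\beta(S)=0$. Choose sets $B_j$ with $\sigma(\chi_{B_j}u)+\mu(S\setminus B_j)\le2^{-j}\delta$, $j\ge1$. Their intersection satisfies (8).

Apply (8) with $u=g_k$ and $\delta=2^{-k}$, and intersect the resulting sets over $k\ge n$. We obtain sets $D_n\uparrow S$ with $\sigma(\chi_{D_n}g_n)=0$.

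*4th step.* We verify (1). Let $(x,y)\in Z_t$. We may assume that $\langle p,x\rangle<\infty$, so that $x=0$ outside $S^*$. The sets $A_n=D_n\cap\{x\le ng_n\}$ increase to $S$. Moreover, $\chi_{A_n}x\in\mathcal E$ and $\sigma(\chi_{A_n}x)=0$. For $\epsilon>0$, put
$$u_n=\epsilon x^\circ_{t-1}+\chi_{A_n}x.$$
If $(x'',y'')\in Z_t$ and $x''\le u_n$, then $x'',y''\in\mathcal E$ by (6), and
$$F_t(x'',y'')+\langle p,y''\rangle\le F_t(x'',y'')+\pi(y'')\le\gamma_t+\pi(u_n)\le\gamma_t+\epsilon\pi(x^\circ_{t-1})+\langle p,x\rangle.$$
The last expression thus bounds $R_t(p,u_n)$. The sequence $u_n$ is admissible in (C), and its limit dominates $x$. Therefore the same expression bounds $F_t(x,y)+\langle p,y\rangle$. Letting $\epsilon\to0$, we obtain (1).

Now (7) and the inequality $\langle p,y_0\rangle\le\pi(y_0)$ give $F^*(p)\le\sup(\mathbf P)$. The reverse inequality and (3) follow from (2). ∎

**Remark 3.1.** The requirement that inputs precede outputs cannot be omitted. Take a single commodity, $y_0=0$, $Z_1=\{(x,y):0\le y\le x\le1\}$ and $F_1=x+\sqrt{x-y}$. Then (C) holds and $\sup(\mathbf P)=1$. However, $F^*(p)>1$ for finite $p$, and $F^*(\infty)=0$.

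## 4. Proofs of the converse theorem and the corollaries

*Proof of Theorem 2.2.* Let $I$ be the set of commodities with dates $<t$. Redefine the dates by $S_0=S_3=\emptyset$, $S_1=I$ and $S_2=S\setminus I$. Call the given stage $(Z_2,F_2)$ and put $y_0=0$. Since (C) fails, there are $q$, $u_n\uparrow u$, $\epsilon$ and $x'$ as in (C), and a process $(x,y)\in Z_2$, such that
$$x\le u,\qquad\rho:=\lim R_2(q,u_n)<F_2(x,y)+\langle q,y\rangle.$$
In each case below, stage 1 has only the zero input, so it satisfies (C). We let $(p,\gamma)$ be any solution of (1) for the problem constructed.

*Case 1:* $\rho>-\infty$. For large $k$, the function $\bar q=\min(q,k/(1+y))$ satisfies $\rho<F_2(x,y)+\langle\bar q,y\rangle<\infty$. Put
$$Z_1=\{(0,a):0\le a\le\chi_Iu_n\text{ for some }n\},\qquad F_1=0,$$
$$Z_3=\{(a,0):0\le a\le y\},\qquad F_3(a,0)=\langle\bar q,a\rangle.$$
Stage 3 satisfies (C) by monotone convergence. Feasible programs exist because $\rho>-\infty$. In any of them, the input of stage 2 is at most some $u_n$, and its output dominates the input of stage 3. Hence $\sup(\mathbf P)\le\rho$.

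On the other hand, monotone convergence gives $\langle p,x\rangle\le\gamma_1$. We also have
$$F_2(x,y)+\langle p,y\rangle\le\gamma_2+\langle p,x\rangle,\qquad\langle\bar q,y\rangle\le\gamma_3+\langle p,y\rangle.$$
All terms are finite, and summation gives $F^*(p)\ge F_2(x,y)+\langle\bar q,y\rangle>\rho$.

In the remaining cases $\rho=-\infty$, so no $u_n$ dominates an input of stage 2. We take $Z_3=\{(0,0)\}$ and $F_3=0$.

*Case 2: no input of stage 2 is dominated by* $\theta x$ *with* $\theta<1$. Then $x\ne0$. Put $Z_1=\{(0,\theta x):0\le\theta\le1\}$ and $F_1(0,\theta x)=\sqrt{1-\theta}$. Feasibility forces $\theta=1$, so $\sup(\mathbf P)=R_2(0,x)$, which is finite. By (1), $\langle p,x\rangle$ is finite and
$$\gamma_1\ge\max_\theta\big[\sqrt{1-\theta}+\theta\langle p,x\rangle\big]>\langle p,x\rangle,\qquad\gamma_2\ge R_2(0,x)-\langle p,x\rangle.$$
Hence $F^*(p)>\sup(\mathbf P)$.

*Case 3: some* $(\hat x,\hat y)\in Z_2$ *has* $\hat x\le\theta x$ *with* $0<\theta<1$. Let $Z_1$ consist of the pairs $(0,a)$ such that
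$$0\le a\le(1-\tau)\,\theta\min(u_n,x)+\tau x'$$
for some $n$ and some $\tau\in[0,1]$. Let $F_1(0,a)$ be $-L$ times the infimum of such $\tau$, where $L>0$. The admissible pairs $(a,\tau)$ form a convex set, so this defines a stage. Taking $a=x'$ gives a feasible program.

If $\tau\le\epsilon(1-\theta)$, then $a\le u_n$, which is incompatible with feasibility. Consequently,
$$\sup(\mathbf P)\le\sup_{0\le\tau\le1}R_2(0,(1-\tau)x+\tau x')-L\epsilon(1-\theta).$$
The supremum on the right is finite, since a real concave function on $[0,1]$ is bounded above. Taking $\tau=0$ in (1) and letting $n\to\infty$, we get $\gamma_1\ge\theta\langle p,x\rangle\ge\langle p,\hat x\rangle$. Hence $F^*(p)\ge F_2(\hat x,\hat y)$, which exceeds $\sup(\mathbf P)$ for large $L$. ∎

*Proof of Corollary 2.3.* Take $q$, $u_n\uparrow u$, $\epsilon\le1$ and $v'=(x',y')$ as in (C). Let $v=(x,y)\in Z_t$ with $x\le u$, and let $1/2<\theta<1$. The events $\Gamma_n\in\mathcal F_{t-1}$ on which $u_n\ge\theta x$ in all coordinates of date $t-1$ increase to $\Omega$. The process $\chi_{\Gamma_n}\theta v+(1-\chi_{\Gamma_n})\epsilon v'$ lies in $Z_t$ and has input at most $u_n$. By (G.2), monotone convergence and concavity,
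$$\lim R_t(q,u_n)\ge F_t(\theta v)+\theta\langle q,y\rangle\ge(2\theta-1)F_t(v)+2(1-\theta)F_t(v/2)+\theta\langle q,y\rangle.$$
Let $\theta\to1$ and take the supremum over $v$ to obtain (C). Theorem 2.1 now applies, and the estimate follows from (3) with $z=z^\circ$. ∎

*Proof of Corollary 2.4.* If $p$ is a multiplier with $\|p\|_\alpha\le K$, then (2) for the endowment $y_0+u$ gives $V(u)\le V(0)+\langle p,u\rangle\le V(0)+K\|u\|_{\alpha'}$.

Conversely, shift all dates and stages forward by one. Insert a first stage with processes $(0,u)$, where $u\ge0$ is bounded, and with objective $-K\|u\|_{\alpha'}$. It satisfies (C), and by hypothesis the optimal value remains $V(0)$. Let $p$ be a multiplier for the new problem. The function $\langle p,u\rangle-K\|u\|_{\alpha'}$ is positively homogeneous and bounded above, so its supremum is $0$. Hence $\|p\|_\alpha\le K$, and $p$ is a multiplier for (**P**). ∎

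## 5. Proof of the equilibrium theorem

Let $z^\circ$ be a feasible program whose surplus is strictly positive on $H$, and put $g=\chi_Hs(z^\circ)$.

*1st step.* We show that
$$p^n\to p\text{ a.e.}\ \Longrightarrow\ F^*(p)\le\liminf F^*(p^n).\tag{9}$$
We may assume that the numbers $F^*(p^n)$ are finite and converge to a finite limit. Let $\gamma^n_t$ be the least constants in (1) for $p^n$. By (2) and (5), the numbers $\langle p^n,x^\circ_{t-1}\rangle$ are bounded by some $K$. Thus $\gamma_t^n\ge F_t(x^\circ_{t-1},y^\circ_t)-K$. Since $\sum_t\gamma_t^n$ is bounded above, we may also assume that $\gamma^n_t\to\gamma_t\in R$.

Let $(x,y)\in Z_t$ with $\langle p,x\rangle<\infty$. The sets
$$A_k=\{p^nx\le px+1\text{ for all }n\ge k\}$$
increase to $S$. Put $u_k=\epsilon x^\circ_{t-1}+\chi_{A_k}x$. Every $(x'',y'')\in Z_t$ with $x''\le u_k$ satisfies
$$F_t(x'',y'')+\langle p^n,y''\rangle\le\gamma^n_t+\epsilon K+\langle p^n,\chi_{A_k}x\rangle.$$
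Fatou's lemma on the left and dominated convergence on the right give $R_t(p,u_k)\le\gamma_t+\epsilon K+\langle p,x\rangle$. Using (C) and then letting $\epsilon\to0$, we obtain (1) for $(p,\gamma)$. Fatou's lemma applied to $\langle p^n,y_0\rangle$ completes the proof of (9).

*2nd step.* We truncate demand. For $N=1,2,\dots$, put
$$\mathcal M_N=\{(q,b)\in\mathcal M:\ b\le Ng,\ \langle q,g\rangle<\infty\}.$$
By maximality, $\mathcal M$ is closed under pasting two pairs along a measurable subset of $\Xi$. Hence so is $\mathcal M_N$. Let $h=(w/g^1,\dots,w/g^d)$. Then $h\cdot g=dw$, and (D.2) gives
$$(q,b)\in\mathcal M,\ q\ge h/\lambda\ \Longrightarrow\ b\le\lambda g\qquad(\lambda>0).\tag{10}$$
In particular, for each $\lambda\in(0,1]$, the set $\mathcal M_1$ contains a pair with $b\le\lambda g$.

Let $\mathcal C_N$ be the convex hull of the triples $(q,b,\langle q,b\rangle)$ with $(q,b)\in\mathcal M_N$. Any two of its elements $(q,b,a)$ and $(q',b',a')$ satisfy
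$$a+a'\le\langle q,b'\rangle+\langle q',b\rangle<\infty.\tag{11}$$
Indeed, this holds for the generators by (D.1), and both sides are affine in each triple.

Consider the pairs $(c,r)$, with $c:\Xi\to R_+^d$ and $r\in R$, such that $c\le s(z)$ and $r\le F(z)$ for some feasible $z$. Let $\mathcal K$ be the closure of this set, using convergence in measure for $c$. It is convex, its first components are bounded in measure by (D.3), and $r\le\sup(\mathbf P)$ on it. By (2) and Fatou's lemma,
$$r+\langle p,c\rangle\le F^*(p)\qquad[(c,r)\in\mathcal K,\ p\in\mathcal P].\tag{12}$$

We claim that there is $(c^N,r^N)\in\mathcal K$ with $c^N\le Ng$ and
$$F(z)+a\le r^N+\langle q,c^N\rangle\quad\text{whenever }(q,b,a)\in\mathcal C_N\text{ and }b\le s(z).\tag{13}$$
The argument is of the Debrunner–Flor type [5]. The family of inequalities (13) is non-empty, as we can take $z=z^\circ$. For each of them, consider its solutions $(c,r)\in\mathcal K$ with $c\le Ng$. In the coordinates $(c/g,r)$, they form a bounded convex subset of $L_2(H)\times R$, which is closed by dominated convergence. This set is weakly compact, so it suffices to solve finitely many of the inequalities.

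Given $(z_i,q_i,b_i,a_i)$ as in (13) for finitely many $i$, put
$$G_{ij}=F(z_j)+\langle q_i,b_j\rangle-F(z_i)-a_i.$$
By (11), $G_{ij}+G_{ji}\ge0$, so $\sum_{i,j}\lambda_i\lambda_jG_{ij}\ge0$ for every probability vector $\lambda$. The minimax theorem for matrix games then gives a probability vector $\lambda$ with $\sum_jG_{ij}\lambda_j\ge0$ for all $i$. The pair $\sum_j\lambda_j(b_j,F(z_j))$ solves the given inequalities. This proves the claim.

*3rd step.* Fix $N$ and append a stage $T+1$, with $S_{T+1}=\emptyset$. Its processes are the pairs $(x,0)$ such that $x$ vanishes outside $H$ and $x\ge\lambda g$ for some $\lambda>0$. Its objective is
$$U(x)=\sup\{a-\langle q,c^N\rangle:\ (q,b,a)\in\mathcal C_N,\ b\le x\}.$$
The functional $U$ is concave and nondecreasing. It is finite by (10) and the bound $a\le\int w\,d\nu$.

Let us check (C). Suppose that $u_n\uparrow u$ and $u_1\ge2\lambda g$, where $0<\lambda\le1$. We must show that $U(\chi_Hu_n)\to U(\chi_Hu)$. Fix $(q',b')\in\mathcal M_1$ with $b'\le\lambda g$, and take $(q,b,a)\in\mathcal C_N$ with $b\le u$. Mixing this triple with a small weight of $(q',b',\langle q',b'\rangle)$ changes $a-\langle q,c^N\rangle$ arbitrarily little. So we may assume that $b<u$ in all coordinates on $\Xi$.

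The sets $\Gamma_n=\{b\le u_n\}\subseteq\Xi$ then increase to $\Xi$. Write the triple as a convex combination of generators, and replace each generating pair by $(q',b')$ outside $\Gamma_n$. This gives $(q_n,b_n,a_n)\in\mathcal C_N$ with $b_n\le u_n$. By dominated convergence, $a_n-\langle q_n,c^N\rangle\to a-\langle q,c^N\rangle$. Hence (C) holds.

The enlarged problem has the feasible program formed by $z^\circ$ and $(g,0)$, and its value is at most $r^N$ by (13). Theorem 2.1 provides $p^N$ and $\gamma\in R$ with
$$F^*(p^N)+\gamma\le r^N,\qquad U(x)\le\gamma+\langle p^N,x\rangle$$
for all inputs $x$ of the new stage. Here $F^*$, and $S^*$ below, refer to the original problem. By (2), $p^N$ is finite on $S^*$ and $\langle p^N,g\rangle<\infty$. The feasible surpluses of the enlarged problem vanish outside $S^*$, so the construction in Section 3 gives $p^N=\infty$ there.

Taking $x=b+\epsilon g$ and letting $\epsilon\to0$, we obtain
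$$F^*(p^N)-r^N\le\int(p^N\cdot b+q\cdot c^N-q\cdot b)\,d\nu\qquad[(q,b)\in\mathcal M_N].\tag{14}$$

*4th step.* Let $m^N$ be the essential infimum of the integrands in (14). This is a pointwise version of Fitzpatrick's function [10]. The integrands are integrable and bounded below by $-w$, and by pasting they form a downward directed family. Put $\ell^N=p^N\cdot c^N$. Then (12), (14) and monotone convergence give
$$\int\ell^Nd\nu\le F^*(p^N)-r^N\le\int m^Nd\nu.\tag{15}$$

Put $k^N=h\cdot c^N/N$. We have $0\le k^N\le dw$. Since the $c^N$ are bounded in measure, $k^N\to0$ in measure, and hence in $L_1$. For $\theta\in\{1,1/2\}$, take $q=\theta p^N|_H+h/N$ and choose $b$ with $(q,b)\in\mathcal M$. By (10), this pair lies in $\mathcal M_N$. Since $p^N\cdot b\le q\cdot b/\theta$, we get
$$m^N\le(1/\theta-1)w+\theta\ell^N+k^N.$$

For $\theta=1$, this says that $m^N-\ell^N\le k^N$. The integral of $m^N-\ell^N$ is nonnegative by (15), so
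$$\|m^N-\ell^N\|_1\le2\|k^N\|_1\to0.$$
For $\theta=1/2$, it gives $m^N\le W+\ell^N-m^N$, where $W=2(d+1)w$. Consequently, the functions $\hat m^N=\min(m^N,W)$ satisfy
$$-w\le\hat m^N\le W,\qquad F^*(p^N)\le r^N+\int\hat m^Nd\nu+o(1).\tag{16}$$

*5th step.* Since $r^N\le\sup(\mathbf P)\le F^*(p^N)$, relation (16) shows that the sequence $r^N$ is bounded. Pass to a subsequence along which $r^N\to r$. Apply Lemma 2.7, with common weights, to $p^N|_{S^*}$, $c^N$ and $\hat m^N+w$. The resulting convex combinations of $(p^N,c^N,\hat m^N)$ converge a.e. to some $(p,c,m)$.

The corresponding combinations of $(c^N,r^N)$ lie in $\mathcal K$, so $c$ is finite and $(c,r)\in\mathcal K$. From (12), the convexity of $F^*$, (9), (16) and dominated convergence, we get
$$r+\langle p,c\rangle\le F^*(p)\le r+\int m\,d\nu.\tag{17}$$
In particular $F^*(p)<\infty$, so $p$ is finite on $H$ by (2).

The sets $\mathcal M_N$ increase, and the integrands in (14) are affine in $(p^N,c^N)$. Therefore
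$$m\le p\cdot b+q\cdot c-q\cdot b\quad\text{a.e.}\tag{18}$$
for every $(q,b)\in\bigcup_N\mathcal M_N$. This extends to any $(q,b)\in\mathcal M$: keep the pair on the set $\{b\le Ng,\ q\cdot g\le N\}$, replace it elsewhere by a fixed pair from $\mathcal M_1$, and let $N\to\infty$.

Let $\Gamma=\{p\cdot c\le m\}$. On $\Gamma$, (18) gives $(p-q)\cdot(c-b)\le0$ for all $(q,b)\in\mathcal M$. By maximality, the pair equal to $(p,c)$ on $\Gamma$ and to a fixed element of $\mathcal M$ elsewhere belongs to $\mathcal M$. Substituting it into (18), we find $m\le p\cdot c$ on $\Gamma$. Thus $m\le p\cdot c$ on all of $\Xi$, and (17) forces equality a.e. Hence $\Gamma=\Xi$, and
$$(p|_H,c)\in\mathcal M,\qquad F^*(p)=r+\langle p,c\rangle.\tag{19}$$

Since $(c,r)\in\mathcal K$, there are feasible programs $z^n$ with
$$\liminf s(z^n)\ge c,\qquad\liminf F(z^n)\ge r.\tag{20}$$
Fatou's lemma, (2) and (19) then imply $F(z^n)\to r$ and $\langle p,s(z^n)\rangle\to\langle p,c\rangle$. Also $\langle p,(c-s(z^n))^+\rangle\to0$ by dominated convergence. These relations give (4).

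Under the additional assumptions, Lemma 2.7 provides convex combinations of the tails of $\{z^n\}$ that converge a.e. to a finite limit $\bar z$. By concavity and closedness, $\bar z$ is a feasible program with $F(\bar z)\ge r$, and clearly $s(\bar z)\ge c$. The constant sequence $\bar z$ satisfies (20), and therefore (4). ∎
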